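# Forward gradients train quantum circuits at a cost governed by activity rather than parameter count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for training a parameterised quantum circuit from measurement outcomes usually grow with the number of parameters $N$. We show that $N$ can be replaced by the *activity* $\Lambda$, which adds up, over layers, the operator norm of the sum of the layer's squared generators. Pauli rotations have $\Lambda=N$, but depth-$D$ beam-splitter circuits at Hamming weight $k$ have $\Lambda\le 4kD$ at any width. For any layered circuit with outcomes in $[-1,1]$, a high-order forward gradient method finds a point with gradient norm at most $\varepsilon$ using $\tilde O(\Lambda^2/\varepsilon^4)$ shots on $\tilde O(\Lambda/\varepsilon^2)$ distinct circuits, with no further dependence on $N$. When the generators within each layer commute and $\varepsilon$ lies in an explicit overparameterised range, both counts are optimal up to one logarithm among all adaptive black-box optimisers. For arbitrary generators, we also determine up to one logarithm the black-box cost of estimating a single gradient to high precision. Forward gradients with correlated Gaussian directions attain it.

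## 1 Introduction

A variational quantum algorithm learns about its loss only through measurement shots, and it spends most of them on gradients. The parameter-shift rule [1] runs separate circuits for each of the $N$ parameters. The scaling of backpropagation is out of reach for single-copy measurements in general [2], although circuits with special commutation relations achieve it [3].

Coyle et al. [4] recently placed parameter-shift, SPSA [5] and random coordinate descent (RCD) [6] in one family, the *forward gradients* [7], which sample $V$ directional derivatives per step with $M$ shots each. Their theory and experiments point in different directions. The theory finds a break-even: fewer directions per step require proportionally more steps, and the factor $N$ remains. The experiments, on Hamming-weight-preserving circuits, show savings that grow with $N$.

In this work, we identify the property of a circuit that makes such savings possible, and we show how large they can be. Throughout, $\varepsilon$ is the target accuracy, and $\tilde O$ and $\tilde\Theta$ hide one logarithm. We prove three main results.

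1. **Training without a factor of $N$.** For every circuit of activity $\Lambda$ with bounded outcomes, forward gradient descent reaches an $\varepsilon$-stationary point with $\tilde O(\Lambda^2/\varepsilon^4)$ shots on $\tilde O(\Lambda/\varepsilon^2)$ circuits (Theorem 3). The method changes nothing but the parameter values. On butterfly circuits, at fixed Hamming weight and accuracy, the whole run takes $\operatorname{polylog}N$ shots. Coordinate-wise optimisers need more than $N/2$ in the worst case (Proposition 6).

2. **Optimality among adaptive optimisers.** If generators commute within layers, and $\Lambda/\varepsilon^2$ lies between a constant and the *rank* of the architecture, no black-box optimiser improves either count by more than a logarithm (Theorem 4). For full beam-splitter layers on $n$ qubits, the shot complexity is $\tilde\Theta(k^2D^2/\varepsilon^4)$ throughout $k/n\lesssim\varepsilon^2\lesssim kD$.

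3. **Gradient recovery for every architecture.** For arbitrary generators and sufficiently small $\varepsilon$, black-box estimation of one gradient to Euclidean error $\varepsilon$ takes $\tilde\Theta(\kappa^2/\varepsilon^2)$ shots, where $\kappa$ is an explicit function of the generators (Theorem 7).

**Earlier work.** Like [4], other recent analyses of SPSA carry explicit factors of $N$ [8, 9]. The closest result for particle-conserving circuits is the layer-parallel shift rule of Kerenidis [10]. For a particular $k$-particle butterfly family, it uses $O(k\log n)$ configurations per step, with variance $\Theta(k^3/n)$ times that of parameter-shift at equal shots. Theorem 7 gives the ratio $\tilde O(k/n)$ for arbitrary fixed gates and shows that it is optimal in our model.

Exact shift rules pay for the largest frequency along the chosen direction [11, 12], whereas we pay for a typical frequency. Ohzeki [13] describes the bias of SPSA as a spectral filter and suggests anisotropic perturbations. Lower bounds for noisy zeroth-order optimisation are known for convex problems [14] and for a particular variational problem [15].

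We borrow several ideas. High-order differences are classical in stochastic optimisation [16]. Gilyén, Arunachalam and Wiebe [17] combined them with derivative bounds along typical directions, on the scale $\sqrt N$, in a coherent query model. In classical zeroth-order optimisation, the trace of the Hessian can replace the dimension [18, 19]. Shot noise rules out the small perturbations used there, so we need dimension-free control of derivatives of every order. Finally, the gain from probing many parameters with few particles has an analogue in multiphase estimation [20].

## 2 High-order forward gradients

An *architecture* consists of $D$ layers on a finite-dimensional space $\mathcal H$, which may be a symmetry sector. Layer $l$ has its own $N_l$ parameters and applies

$$U_l(\boldsymbol\theta_l)=\exp\Big(-i\sum_{j=1}^{N_l}\theta_{l,j}G_{l,j}\Big),\qquad N=\sum_l N_l .$$

The Hermitian generators need not commute. An *instance* supplies a finite-dimensional ancilla, an input state, arbitrary fixed channels on $\mathcal H$ and the ancilla between layers, and a final measurement with outcomes in $[-1,1]$. The loss $f(\boldsymbol\theta)$ is the mean outcome. Random training data can be included in the input.

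A *black-box optimiser* knows the architecture but not the instance. In each *shot* it chooses $\boldsymbol\theta$, adaptively, and sees one outcome. We count shots and also *circuits*, meaning distinct values of $\boldsymbol\theta$. Both budgets must hold on every run. The optimiser *trains to accuracy $\varepsilon$* if, on every instance, it outputs $\hat{\boldsymbol\theta}$ with $\|\nabla f(\hat{\boldsymbol\theta})\|\le\varepsilon$ with probability at least $0.95$. Vector norms are Euclidean.

**Definition.** The *activity* of an architecture is

$$\Lambda=4\sum_{l=1}^D R_l^2,\qquad R_l^2=\min_{\mathbf c\in\mathbb R^{N_l}}\Big\|\sum_j (G_{l,j}-c_jI)^2\Big\|_{\rm op}. \tag{1}$$

We assume $\Lambda>0$. The essential point is that the sum over gates is taken inside the norm. For a reconfigurable beam-splitter (RBS) gate, $G^2$ projects onto the states in which exactly one of its two qubits is excited. At Hamming weight $k$, at most $k$ disjoint gates can be in that condition, so $R_l^2\le k$ however many gates the layer contains. Table 1 lists examples.

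**Table 1:** Activity of standard architectures, and the shot count of Theorem 3 with its logarithm omitted.

| Architecture | $N$ | $\Lambda$ | Total shots |
|---|---|---|---|
| Pauli rotations, one per layer | $N$ | $N$ | $N^2/\varepsilon^4$ |
| Layers of disjoint RBS gates, weight $k$ | $\le nD/2$ | $\le4kD$ | $k^2D^2/\varepsilon^4$ |
| RBS pyramid [21], weight 1 | $n(n-1)/2$ | $\le 8n$ | $N/\varepsilon^4$ |
| RBS butterfly [22], weight $k$ | $\frac n2\log_2n$ | $\le4k\log_2 n$ | $k^2\log^2 n/\varepsilon^4$ |
| Phase shifters, $k$ photons in $n$ modes | $nD$ | $\le 4k^2D$ | $k^4D^2/\varepsilon^4$ |
| Multiplexed rotations, $q$ control qubits | $2^qD$ | $D$ | $D^2/\varepsilon^4$ |

Along a random line, every loss has derivatives no larger than those of a single wave with Gaussian frequency of variance $\Lambda$.

**Lemma 1 (Derivatives along a random direction).** *Let $\mathbf v\sim\mathcal N(0,I_N)$. For every instance, every $\boldsymbol\theta$ and every $m\ge1$,*

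$$\mathbb E\big[(\nabla_{\mathbf v}^m f(\boldsymbol\theta))^4\big]\le(4m-1)!!\;\Lambda^{2m}. \tag{2}$$

The proof is in Appendix A. The case $m=1$ gives $\|\nabla f\|^2\le\Lambda$, so only $\varepsilon^2\le\Lambda$ is of interest.

Lemma 1 allows us to move all parameters at once by about $\Lambda^{-1/2}$ and still recover the derivative. Fix an order $J\ge1$, and set $\tau=\frac18\sqrt{J/\Lambda}$. For $p=1,\dots,2J$, define nodes $t_p$ and weights $w_p$ by

$$x_p=\frac{(2p-1)\pi}{2J},\qquad t_p=\tau\sin x_p,\qquad w_p=\frac{(-1)^{p+1}}{4J\tau\sin^2(x_p/2)}. \tag{3}$$

These come from Riesz's interpolation formula [23], and $J=1$ is the central difference used in [4]. The total weight is

$$B:=\sum_p|w_p|=8\sqrt{J\Lambda}.$$

Given $\mathbf v$, draw $p$ with probability $|w_p|/B$ and take one shot at $\boldsymbol\theta+t_p\mathbf v$. Multiply the outcome by $B\operatorname{sign}(w_p)$. Let $Z$ be the average of $M$ independent repetitions with the same $\mathbf v$. This uses at most $2J$ circuits.

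**Proposition 2 (Directional derivative estimator).** *We have $|Z|\le B$, $\operatorname{Var}(Z\mid\mathbf v)\le B^2/M$, and*

$$\mathbb E[Z\mid\mathbf v]=\nabla_{\mathbf v}f(\boldsymbol\theta)+\xi(\mathbf v),\qquad(\mathbb E\,\xi^4)^{1/4}\le\beta:=2^{-J}B. \tag{4}$$

*For $\varepsilon^2\le\Lambda$, averaging $Z\mathbf v$ over independent directions, with $M=1$ and a suitable $J$, gives every gradient component to within $\varepsilon$ with probability at least $1-\zeta$, using*

$$O\big(\Lambda\varepsilon^{-2}\log(2\Lambda/\varepsilon^2)\log(2N/\zeta)\big)$$

*shots.*

The proof is in Appendix B. When $\Lambda=\operatorname{polylog}N$, all $N$ components cost only a polylogarithmic factor more than one loss value, as in backpropagation.

## 3 Training at scale

We use one Gaussian direction per step. From any $\boldsymbol\theta^0$, iterate

$$\boldsymbol\theta^{t+1}=\boldsymbol\theta^t-\eta\,Z_t\mathbf v_t,\qquad t=0,\dots,T-1, \tag{5}$$

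and output one of $\boldsymbol\theta^0,\dots,\boldsymbol\theta^{T-1}$ uniformly at random.

**Theorem 3 (Cost of training).** *Consider any architecture of activity at most $\Lambda$, and let $0<\varepsilon^2\le\Lambda$. There is an order $J=O(\log(2\Lambda/\varepsilon^2))$ with the following property. For every integer $1\le M\le J\Lambda/\varepsilon^2$, there are $\eta$ and $T$, depending only on $\Lambda$, $\varepsilon$ and $M$, such that (5) trains to accuracy $\varepsilon$ with*

$$O\Big(\frac{\Lambda^2}{\varepsilon^4}\log\frac{2\Lambda}{\varepsilon^2}\Big)\ \text{shots}.$$

*For $M=\lfloor J\Lambda/\varepsilon^2\rfloor$, these shots are taken on*

$$O\Big(\frac{\Lambda}{\varepsilon^2}\log\frac{2\Lambda}{\varepsilon^2}\Big)\ \text{circuits}.$$

*Each step from a point with $\|\nabla f\|\ge\varepsilon$ lowers the expected loss by at least $\eta\|\nabla f\|^2/8$. All implied constants are absolute.*

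The proof is in Appendix B. For comparison, the standard stochastic gradient bound [24] gives $O(LN^2/\varepsilon^4)$ shots for parameter-shift on an $L$-smooth loss.

Our estimator $Z\mathbf v$ still has a second moment proportional to $N$. The usual analysis charges for all of it, because it bounds the curvature along $\mathbf v$ by $L\|\mathbf v\|^2\approx LN$. By Lemma 1 the typical curvature is only $O(\Lambda)$, so most of the noise moves the parameters without harming the loss. The second factor of $\Lambda$ comes from the shot variance $B^2$.

The theorem uses only bounded outcomes, analyticity and (2). It therefore extends in two ways, both justified at the end of Appendix A.

- **Reused parameters and squared error.** If a parameter block appears in several layers, add their values of $R_l$ before squaring in (1). Mean squared error, rescaled to $[0,1]$, is then covered with $4\Lambda$ in place of $\Lambda$.
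- **Local observables.** For an average of bounded terms in a Pauli circuit, one may take $\Lambda$ to be the largest number of rotations in the light cone of a single term.

## 4 Limits on adaptive optimisation

Optimisers such as iCANS [25] and QUIVER [4] adjust their measurements as they run. We now bound what any such strategy can gain.

Suppose the generators within each layer commute. Let $\mathcal S_l\subset\mathbb R^{N_l}$ be the joint spectrum of layer $l$. The available frequencies are

$$\Omega=(\mathcal S_1-\mathcal S_1)\times\dots\times(\mathcal S_D-\mathcal S_D).$$

The *rank* $r$ is the length of the longest sequence in $\Omega$ whose every member is at distance at least $\sqrt{\Lambda/8}$ from the span of its predecessors. It counts the independent directions in which the loss can oscillate at close to the maximal rate.

**Theorem 4 (Lower bounds for training).** *Suppose generators commute within layers and $0<\varepsilon^2\le2^{-16}\Lambda$. Let*

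$$K=\min\{r,\lfloor2^{-16}\Lambda/\varepsilon^2\rfloor\}.$$

*Every black-box optimiser that trains to accuracy $\varepsilon$ uses at least $2^{-16}K\Lambda/\varepsilon^2$ shots. It also uses more than $K/32$ circuits, even if each circuit returns the exact value of the loss.*

By *full RBS layers* we mean layers of $n/2$ disjoint gates on $n$ qubits, at Hamming weight $1\le k\le n/2$. Butterfly and periodic brickwork circuits are examples.

**Corollary 5 (Tight complexity).** *Suppose generators commute within layers and $\Lambda/(2r)\le\varepsilon^2\le2^{-16}\Lambda$. Then black-box training takes $\tilde\Theta(\Lambda^2/\varepsilon^4)$ shots and $\tilde\Theta(\Lambda/\varepsilon^2)$ circuits, and (5) attains both simultaneously. The rank satisfies:*

1. *$r\ge1$ always;*
2. *$r\ge D/2$ if all layers have the same generators;*
3. *$r\ge N/2$ for Pauli rotations and for full RBS layers.*

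*In particular, for $8k/n\le\varepsilon^2\le2^{-14}kD$, full RBS layers require $\tilde\Theta(k^2D^2/\varepsilon^4)$ shots and $\tilde\Theta(kD/\varepsilon^2)$ circuits.*

In this range, the joint choice of $(V,M)$ studied in [4] has a simple worst-case answer. Taking $V=1$ and $M=\tilde\Theta(\Lambda/\varepsilon^2)$ is optimal in both resources, up to the logarithm.

The bound $r\ge1$ also gives a characterisation that needs no assumption on rank. At any fixed accuracy, a family of architectures with commuting layers can be trained as a black box with $\operatorname{polylog}N$ shots **if and only if** $\Lambda=\operatorname{polylog}N$.

Simultaneous perturbations are necessary for this scaling. Call an optimiser *coordinate-wise* if it starts at $\mathbf 0$ and each circuit moves at most one parameter that was zero in all earlier circuits. Parameter-shift descent, RCD and iCANS, started at $\mathbf 0$, are coordinate-wise.

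**Proposition 6 (Separation).** *On full RBS layers, a coordinate-wise optimiser that trains to accuracy $\varepsilon\le1$ uses more than $N/2$ circuits.*

All three statements are proved in Appendix C.

## 5 Gradient recovery for every architecture

Coyle et al. compare their allocation with a Cramér–Rao bound for gradient recovery. We give a minimax answer for each architecture, over all adaptive and possibly biased estimators. Let $C_l(\rho)$ be the covariance matrix of the generators of layer $l$ in the state $\rho$,

$$C_l(\rho)_{jj'}=\operatorname{Re}\operatorname{tr}(\rho G_{l,j}G_{l,j'})-\operatorname{tr}(\rho G_{l,j})\operatorname{tr}(\rho G_{l,j'}),$$

and define

$$\kappa=\sum_{l=1}^D\max_\rho\operatorname{tr}\sqrt{C_l(\rho)}. \tag{6}$$

**Theorem 7 (Cost of one gradient).** *Consider any architecture, with commuting or non-commuting generators, and let $0<\varepsilon\le\kappa/(4N)$. Let $S$ be the least number of shots with which a black-box estimator achieves $\mathbb E\|\hat{\mathbf g}-\nabla f(\boldsymbol\theta)\|^2\le\varepsilon^2$ for every instance and every given $\boldsymbol\theta$. There are absolute constants $c,C>0$ such that*

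$$c\,\frac{\kappa^2}{\varepsilon^2}\le S\le C\,\frac{\kappa^2}{\varepsilon^2}\log\frac{2\kappa}{\varepsilon}.$$

*The upper bound holds for all $\varepsilon\le\kappa$. It is attained by a non-adaptive forward gradient estimator with Gaussian directions, whose covariance depends only on the architecture.*

The proof is in Appendix D. Pauli rotations have $\kappa=N/2$, so the $O(N^2/\varepsilon^2)$ cost of parameter-shift cannot be improved for them in the worst case. Full RBS layers have $\kappa^2=NkD$. There forward gradients save a factor of order $n/k$, up to the logarithm, and no black-box method saves more.

## 6 Discussion

The break-even analysis and the observed savings in [4] are compatible. Varying $V$ alone saves nothing, but a dense perturbation probes all $N$ parameters while disturbing the circuit only on the scale set by $\Lambda$. For generic Pauli circuits the two scales coincide. For dilute particle-conserving circuits they can be polynomially or exponentially far apart. The argument does not need a small dynamical Lie algebra or classical simulability, since the fixed gates may be arbitrary on the $\binom nk$-dimensional sector.

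The results have limits. They concern stationarity, so they neither guarantee a global minimum nor cure barren plateaus. The lower bounds are worst-case over instances, and do not cover methods that modify the circuit or use a description of its fixed gates. We have not optimised constants or tested the rule numerically. One logarithm separates the upper and lower bounds, and our training bounds do not meet when $\varepsilon^2\ll\Lambda/r$.

## Appendix A Proof of Lemma 1

We bound Gaussian moments one pairing at a time, as in proofs of the operator Khintchine inequality [26].

By enlarging the ancilla, write

$$f(\boldsymbol\theta)=\langle\psi|U(\boldsymbol\theta)^\dagger OU(\boldsymbol\theta)|\psi\rangle$$

with $U$ unitary and $\|O\|_{\rm op}\le1$. Shifting generators by multiples of the identity changes only a global phase. We may therefore assume $\|\sum_jG_{l,j}^2\|_{\rm op}=R_l^2$.

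Read $U^\dagger OU$ from right to left as an evolution over the time interval $[0,2D]$. Each layer runs for one unit of time on the outward leg and for one unit, with the opposite sign, on the return leg. The fixed gates, their inverses and $O$ act between these intervals.

Let $\ell(s)$ be the layer running at time $s$. For a parameter index $j\in\{1,\dots,N\}$, let $A_j(s)$ be its signed generator if $j$ belongs to layer $\ell(s)$, and zero otherwise. The Dyson expansion gives

$$\nabla_{\mathbf v}^mf=(-i)^m\int_{[0,2D]^m}\sum_{j_1,\dots,j_m}v_{j_1}\cdots v_{j_m}\,\langle\psi|\mathcal T[A_{j_1}(s_1),\dots,A_{j_m}(s_m)]|\psi\rangle\,d\mathbf s .$$

Here $\mathcal T$ multiplies the listed operators in time order, separated and flanked by contractions. These contractions depend on $\boldsymbol\theta$ and on the times, but not on the indices.

Take the fourth power, and join the four matrix elements into one using the contraction $|\psi\rangle\langle\psi|$. By Wick's formula, the expectation over $\mathbf v$ is a sum over the $(4m-1)!!$ pairings of the $4m$ insertions. Paired insertions carry the same index, which is summed.

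Fix a pairing and all the times. Traversing the product from right to left, we implement each index sum with an auxiliary register $\mathbb C^N$. At the first member of a pair, with time $s$, open a register by the map

$$x\longmapsto\sum_jA_j(s)x\otimes|j\rangle .$$

At the second member, with time $s'$, close that register by the map

$$x\otimes|j\rangle\longmapsto A_j(s')x .$$

The first map has norm $\|\sum_jA_j(s)^2\|_{\rm op}^{1/2}=R_{\ell(s)}$. The second is the adjoint of a map of the same kind, so its norm is $R_{\ell(s')}$. Both act as the identity on all other open registers, which leaves their norms unchanged even when pairs cross. The sum vanishes if any pair has $\ell(s)\ne\ell(s')$. Its absolute value is therefore at most

$$\prod_{\text{pairs }(s,s')}R_{\ell(s)}R_{\ell(s')}\,\mathbf 1[\ell(s)=\ell(s')].$$

Each layer runs for total time 2, so each of the $2m$ factors integrates to $\sum_l(2R_l)^2=\Lambda$. Summing over pairings proves (2). ∎

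**Extensions.** If layers share a parameter block, the indicator only requires the two times to use the same block. Each factor then integrates to $4\sum_{\text{blocks}}(\sum_{l\text{ using the block}}R_l)^2$.

For a label $y\in[-1,1]$, run the circuit twice on the same data point, obtaining $o_1$ and $o_2$. The outcome $(o_1-y)(o_2-y)/4$ lies in $[-1,1]$, and its mean is one quarter of the squared error. Every block is used twice, so the activity is at most $4\Lambda$.

Finally, (2) passes to convex combinations of losses by Minkowski's inequality. Deleting the gates outside each term's light cone gives the claim for local observables.

## Appendix B Proofs of Proposition 2 and Theorem 3

For a scalar random variable, write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The function

$$h(t)=f(\boldsymbol\theta+t\mathbf v)=\sum_{m\ge0}h_mt^m$$

is entire. The arithmetic–geometric mean inequality gives $(4m-1)!!\le(2m)^{2m}$. Together with $m!\ge(m/e)^m$ and $2e^2<16$, Lemma 1 yields

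$$\|h_m\|_4\le\frac{(2m\Lambda)^{m/2}}{m!}\le\Big(\frac{16\Lambda}{m}\Big)^{m/2}\qquad(m\ge1). \tag{7}$$

**Proof of Proposition 2.** Riesz's formula [23] states that every trigonometric polynomial $u$ of degree at most $J$ satisfies

$$u'(0)=\sum_{p=1}^{2J}\frac{(-1)^{p+1}u(x_p)}{4J\sin^2(x_p/2)} .$$

Taking $u(x)=\sin Jx$ shows that $B=J/\tau=8\sqrt{J\Lambda}$. Taking $u(x)=P(\tau\sin x)$ shows that $\sum_pw_pP(t_p)=P'(0)$ for every polynomial $P$ of degree at most $J$.

Each repetition is bounded by $B$ and has conditional mean $\sum_pw_ph(t_p)$. This gives the bounds on $|Z|$ and on the variance. Only Taylor terms of degree above $J$ contribute to $\xi$, so by (7),

$$\|\xi\|_4\le B\sum_{m>J}\tau^m\|h_m\|_4\le B\sum_{m>J}\Big(\frac J{4m}\Big)^{m/2}\le2^{-J}B .$$

For each unit vector $\mathbf u$, Cauchy–Schwarz gives $\mathbb E[\xi\,\mathbf u\cdot\mathbf v]\le\beta$. Hence

$$\|\mathbb E[Z\mathbf v]-\nabla f\|\le\beta. \tag{8}$$

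Choose $J=O(\log(2\Lambda/\varepsilon^2))$ so that $\beta\le\varepsilon/2$. Since $|Zv_j|\le B|v_j|$, each centred component is sub-Gaussian with parameter $O(B)$. The sub-Gaussian tail bound and a union bound show that $O(B^2\varepsilon^{-2}\log(2N/\zeta))$ directions suffice. ∎

**Proof of Theorem 3.** We first bound the Taylor remainder along the whole line. Let $t_0=1/(8\sqrt\Lambda)$ and

$$W(\mathbf v)=t_0^{-2}\Big(2+\sum_{m\ge1}|h_m|t_0^m\Big).$$

By (7), $\|h_m\|_4t_0^m\le2^{-m}$, so $\|W\|_2\le192\Lambda$. For every real $t$,

$$|h(t)-h_0-h_1t|\le Wt^2. \tag{9}$$

For $|t|\le t_0$ this follows from the series. For $|t|>t_0$, the bound $|h|\le1$ shows that the left side is at most $2+|h_1t|\le(t/t_0)^2(2+|h_1|t_0)$.

Condition on the current point $\boldsymbol\theta$ and put $\mathbf g=\nabla f(\boldsymbol\theta)$. Then $h_1=\mathbf g\cdot\mathbf v$ is Gaussian, with $\|h_1\|_2=\|\mathbf g\|$ and $\|h_1\|_4^2=\sqrt3\|\mathbf g\|^2$. By (4),

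$$\mathbb E[Zh_1]\ge\|\mathbf g\|^2-\beta\|\mathbf g\|\ge\tfrac12(\|\mathbf g\|^2-\beta^2).$$

Conditioning on $\mathbf v$ and applying Cauchy–Schwarz,

$$\mathbb E[Z^2W]\le\|W\|_2\Big(\|h_1+\xi\|_4^2+\frac{B^2}M\Big)\le192\Lambda\Big(4\|\mathbf g\|^2+2\beta^2+\frac{B^2}M\Big).$$

Now use (9) at $t=-\eta Z$. If $\eta\le1/(3072\Lambda)$, then

$$\mathbb Ef(\boldsymbol\theta-\eta Z\mathbf v)\le f(\boldsymbol\theta)-\frac\eta4\|\mathbf g\|^2+\eta\beta^2+\frac{192\eta^2\Lambda B^2}{M}. \tag{10}$$

Set

$$\delta^2=\frac{\varepsilon^2}{20},\qquad J=\Big\lceil\log_2\frac{384\Lambda}{\delta^2}\Big\rceil,\qquad\eta=\frac{M\delta^2}{147456\,J\Lambda^2},\qquad T=\Big\lceil\frac{24}{\eta\delta^2}\Big\rceil .$$

The assumption $M\le J\Lambda/\varepsilon^2$ ensures $\eta\le1/(3072\Lambda)$. Since $J2^{-J}\le\frac12$, we have $\beta^2=64J\Lambda4^{-J}\le\delta^2/12$. Also $192\eta\Lambda B^2/M=\delta^2/12$. Thus (10) becomes

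$$\mathbb E[f(\boldsymbol\theta^{t+1})\mid\boldsymbol\theta^t]\le f(\boldsymbol\theta^t)-\frac\eta4\|\nabla f(\boldsymbol\theta^t)\|^2+\frac{\eta\delta^2}6 .$$

This proves the claim about a single step. Summing over $t$ and using $|f|\le1$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\boldsymbol\theta^t)\|^2\le\frac8{\eta T}+\frac23\delta^2\le\delta^2 .$$

By Markov's inequality, the output fails with probability at most $1/20$. The run uses $TM=O(J\Lambda^2/\varepsilon^4)$ shots and at most $2JT$ circuits. For the largest allowed $M$, we have $T=O(\Lambda/\varepsilon^2)$. ∎

## Appendix C Lower bounds for training

We use standard tools from [27]. Two $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$ satisfy

$$\mathrm{KL}\le\chi^2=\frac{(\mu-\mu')^2}{1-\mu'^2}\le\frac43(\mu-\mu')^2. \tag{11}$$

For an adaptive procedure, the divergence between transcripts is the sum of the expected conditional divergences of its shots. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

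### C.1 The instances

Let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_K\in\Omega$. Call $z=(z_1,\dots,z_K)$, with $z_i=(a_i,b_i)\in\mathbb R^2$, *admissible* if $\sum_i\|z_i\|\le1$. For admissible $z$, the function

$$f_z(\boldsymbol\theta)=\sum_{i=1}^K\big[a_i\cos(\boldsymbol\omega_i\cdot\boldsymbol\theta)+b_i\sin(\boldsymbol\omega_i\cdot\boldsymbol\theta)\big] \tag{12}$$

is the loss of an instance with outcomes $\pm1$.

To construct it, let the ancilla hold a qubit in the state $|+\rangle$ and a classical label, equal to $i$ with probability $\|z_i\|$. With the remaining probability, the instance outputs a fair coin. Write block $l$ of $\boldsymbol\omega_i$ as $\mathbf x_{i,l}-\mathbf y_{i,l}$, with both terms in $\mathcal S_l$.

Fixed gates controlled by the ancilla place the system, just before layer $l$, in a joint eigenvector. Its eigenvalue is $\mathbf x_{i,l}$ if the qubit is $|0\rangle$ and $\mathbf y_{i,l}$ if it is $|1\rangle$. After the layer, they return the system to a common reference vector. Up to a global phase, the qubit ends in $(|0\rangle+e^{i\boldsymbol\omega_i\cdot\boldsymbol\theta}|1\rangle)/\sqrt2$. Measuring $(a_i\sigma_x+b_i\sigma_y)/\|z_i\|$ gives (12).

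### C.2 Proof of Theorem 4

For commuting generators, $R_l$ is the radius of the smallest ball containing $\mathcal S_l$. Hence

$$\Lambda/4\le\max_{\boldsymbol\omega\in\Omega}\|\boldsymbol\omega\|^2\le\Lambda. \tag{13}$$

Take $\boldsymbol\omega_1,\dots,\boldsymbol\omega_K$ from the definition of rank. Gram–Schmidt gives orthonormal vectors $\mathbf q_i$ with $\mathbf q_i\cdot\boldsymbol\omega_i\ge\sqrt{\Lambda/8}$. Put

$$\alpha^2=\frac{256\,\varepsilon^2}{K\Lambda}.$$

The choice of $K$ gives $\alpha\le1/(16K)$.

**Shots.** Draw the $z_i$ independently and uniformly from $\{\pm\alpha\}^2$. Then $z$ is admissible and $|f_z|\le\frac12$. Suppose the optimiser takes at most $1/(192\alpha^2)$ shots.

Fix $i$ and all blocks other than $z_i$. Changing $z_i$ changes the loss by at most $2\sqrt2\alpha$ everywhere. By (11), the corresponding transcripts have divergence at most $1/18$, and so total variation distance at most $1/6$. The four laws of $\hat{\boldsymbol\theta}$ therefore dominate a common measure of mass at least $1-3/6=1/2$.

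For any fixed $\hat{\boldsymbol\theta}$, put $x=\boldsymbol\omega_i\cdot\hat{\boldsymbol\theta}$. Then

$$\mathbf q_i\cdot\nabla f_z(\hat{\boldsymbol\theta})=(\mathbf q_i\cdot\boldsymbol\omega_i)(b_i\cos x-a_i\sin x)+(\text{a term independent of }z_i).$$

The square of this quantity has mean at least $\alpha^2\Lambda/8$ over the four values of $z_i$. So at least one of the four values satisfies

$$(\mathbf q_i\cdot\nabla f_z(\hat{\boldsymbol\theta}))^2\ge\alpha^2\Lambda/8 . \tag{14}$$

Integrating against the common measure shows that (14) holds with probability at least $1/8$.

The fraction of indices satisfying (14) lies in $[0,1]$ and has mean at least $1/8$. It is therefore at least $1/16$ with probability at least $1/15$. On that event,

$$\|\nabla f_z(\hat{\boldsymbol\theta})\|^2\ge K\alpha^2\Lambda/128=2\varepsilon^2 .$$

Since $1/15>0.05$, the optimiser does not train to accuracy $\varepsilon$. A successful optimiser thus needs more than $1/(192\alpha^2)=K\Lambda/(49152\,\varepsilon^2)$ shots.

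**Circuits.** Now draw $z\sim\mathcal N(0,\alpha^2I_{2K})$. Suppose the optimiser receives $Q\le K/32$ exact values of $f_z$. For admissible $z$, these let it simulate any number of shots at the same points. For inadmissible $z$, extend its behaviour arbitrarily within the budget.

Each answer is a linear functional of $z$, chosen on the basis of earlier answers. Condition on the answers and on the optimiser's randomness, which fixes $\hat{\boldsymbol\theta}$. By induction on the queries, $z$ is conditionally Gaussian with covariance $\alpha^2\Pi$, where $\Pi$ is an orthogonal projector and $\operatorname{rank}(I-\Pi)\le Q$.

The coordinates of $\nabla f_z(\hat{\boldsymbol\theta})$ along the $\mathbf q_i$ form the vector $XYz$. Here $X_{ij}=\mathbf q_i\cdot\boldsymbol\omega_j$. Row $i$ of the $K\times2K$ matrix $Y$ has the entries $(-\sin(\boldsymbol\omega_i\cdot\hat{\boldsymbol\theta}),\cos(\boldsymbol\omega_i\cdot\hat{\boldsymbol\theta}))$ in block $i$ and zeros elsewhere. We have

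$$YY^\top=I_K,\qquad\operatorname{tr}X\ge K\sqrt{\Lambda/8},\qquad\|X\|_F\le\sqrt{K\Lambda},\qquad\|Y(I-\Pi)Y^\top\|_F\le\sqrt Q .$$

Two applications of Cauchy–Schwarz give

$$\|XY\Pi\|_F\ge\frac{\operatorname{tr}(XY\Pi Y^\top)}{\sqrt K}\ge\sqrt{K\Lambda/8}-\sqrt{Q\Lambda}\ge\sqrt{K\Lambda/32}.$$

The conditional mean of $\|\nabla f_z(\hat{\boldsymbol\theta})\|^2$ is therefore at least $\alpha^2K\Lambda/32=8\varepsilon^2$.

Every Gaussian vector $\mathbf u$, centred or not, satisfies $\mathbb E\|\mathbf u\|^4\le3(\mathbb E\|\mathbf u\|^2)^2$. The Paley–Zygmund inequality now gives $\|\nabla f_z(\hat{\boldsymbol\theta})\|^2\ge2\varepsilon^2$ with probability at least $3/16$. By Markov's inequality, $z$ is inadmissible with probability at most $\sqrt2K\alpha\le\sqrt2/16$. So with probability at least $(3-\sqrt2)/16>0.05$, the vector $z$ is admissible and the optimiser fails. ∎

### C.3 Proof of Corollary 5

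In the stated range, $K=\lfloor2^{-16}\Lambda/\varepsilon^2\rfloor\ge2^{-17}\Lambda/\varepsilon^2$, so Theorems 3 and 4 match. Item 1 follows from (13).

For the other items, suppose a random $\boldsymbol\omega\in\Omega$ satisfies $\mathbb E\|\boldsymbol\omega\|^2=a\ge\Lambda/4$ and $\mathbb E\,\boldsymbol\omega\boldsymbol\omega^\top\preceq(a/d)I$. Its mean squared distance from any subspace of dimension at most $d/2$ is then at least $a/2\ge\Lambda/8$. Choosing frequencies greedily gives $r\ge d/2$. We apply this in three cases.

- For identical layers, repeat a longest vector of $\mathcal S_1-\mathcal S_1$ in every block, with independent signs. This gives $d=D$.
- For Pauli rotations, take $\boldsymbol\omega$ uniform on $\{\pm1\}^N$. This gives $d=N$.
- For full RBS layers, $\mathcal S_l$ contains every vector with exactly $k$ entries $\pm1$ and the rest zero. Thus $R_l^2=k$ and $\Lambda=4kD$. Take $\boldsymbol\omega=(2\mathbf x_1,\dots,2\mathbf x_D)$, with the $\mathbf x_l$ independent and uniform among these vectors. Then $\mathbb E\,\boldsymbol\omega\boldsymbol\omega^\top=(\Lambda/N)I$, so $d=N$.

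In the last case $\Lambda/N=8k/n$, which gives the stated range. ∎

### C.4 Proof of Proposition 6

Flipping one sign in a joint eigenvalue shows that $2\mathbf e_j\in\Omega$ for every $j$. By Section C.1, the functions

$$f_{j,\pm}=(\cos2\theta_j\pm\sin2\theta_j)/\sqrt2$$

are losses. Choose $j$ and the sign uniformly. Both functions equal $1/\sqrt2$ as long as $\theta_j=0$.

Couple the run to one whose outcomes always have mean $1/\sqrt2$. If at most $N/2$ circuits are used, then with probability at least $1/2$ none of them moves parameter $j$. On this event the output is independent of the sign.

At every point, $\|\nabla f_{j,+}\|^2+\|\nabla f_{j,-}\|^2=4$. At least one sign therefore has gradient norm at least $\sqrt2$ at the output, and the optimiser fails with probability at least $1/4$. ∎

## Appendix D Proof of Theorem 7

**Upper bound.** Let $\gamma=(\kappa/N)^2$. For each layer, let $\rho_l$ maximise $\operatorname{tr}\sqrt{C_l(\rho)+\gamma I}$. Centre the generators at their means in $\rho_l$, and define

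$$\Gamma_l=(C_l(\rho_l)+\gamma I)^{-1/2},\qquad G'_{l,a}=\sum_j(\Gamma_l^{1/2})_{aj}G_{l,j}.$$

For any state $\rho$, let $E(\rho)_{jj'}=\operatorname{Re}\operatorname{tr}(\rho G_{l,j}G_{l,j'})$. Along the segment $(1-s)\rho_l+s\rho$, the means are $O(s)$. The derivative of $C_l$ at $s=0$ is therefore $E(\rho)-C_l(\rho_l)$. Maximality gives $\operatorname{tr}[\Gamma_l(E(\rho)-C_l(\rho_l))]\le0$, and hence

$$\operatorname{tr}\Big(\rho\sum_a(G'_{l,a})^2\Big)=\operatorname{tr}[\Gamma_lE(\rho)]\le\operatorname{tr}[\Gamma_lC_l(\rho_l)]\le\operatorname{tr}\Gamma_l^{-1}.$$

Put $\Gamma=\bigoplus_l\Gamma_l$. Then $\operatorname{tr}\Gamma^{-1}\le\kappa+N\sqrt\gamma=2\kappa$. The reparameterised loss $\boldsymbol\vartheta\mapsto f(\Gamma^{1/2}\boldsymbol\vartheta)$ has generators $G'_{l,a}$, so its activity is at most $8\kappa$.

Apply Proposition 2 to this loss at $\boldsymbol\vartheta=\Gamma^{-1/2}\boldsymbol\theta$, with $M=1$ and with $8\kappa$ in place of $\Lambda$. In the original parameters, the directions have law $\mathcal N(0,\Gamma)$. Output

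$$\hat{\mathbf g}=\frac1V\sum_{a=1}^VZ_a\,\Gamma^{-1/2}\mathbf v_a .$$

By (8) and $|Z|\le B$,

$$\mathbb E\|\hat{\mathbf g}-\nabla f\|^2\le\operatorname{tr}\Gamma^{-1}\,(\beta^2+B^2/V)\le1024\,J\kappa^2(4^{-J}+1/V).$$

This is at most $\varepsilon^2$ for $J=\lceil\log_2(1024\kappa^2/\varepsilon^2)\rceil$ and $V=\lceil2048J\kappa^2/\varepsilon^2\rceil$.

**Lower bound.** We work at $\boldsymbol\theta=\mathbf 0$. Purify a maximiser in (6) for each layer, and let $\psi$ be the tensor product of these purifications. Fixed swap gates make each layer act on its own factor. Write $\psi(\boldsymbol\theta)$ for the output state, and centre all generators at their means in $\psi$. Their covariance matrix is block diagonal, and its square root has trace $\kappa$.

Keep the orthonormal eigenpairs $(\lambda_i,\mathbf u_i)$ of this matrix that satisfy $\sqrt{\lambda_i}\ge\kappa/(2N)$. Sums over $i$ below run over these pairs. Then $\kappa':=\sum_i\sqrt{\lambda_i}\ge\kappa/2$. The vectors

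$$\phi_i=\lambda_i^{-1/2}\sum_j(\mathbf u_i)_jG_j\psi$$

are orthonormal for the real inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$, and $\langle\psi|\phi_i\rangle=0$.

For a real vector $\mathbf c$ with $\|\mathbf c\|\le1$, put $\phi=\sum_ic_i\phi_i$ and

$$O_{\mathbf c}=\tfrac{\mathrm i}2\big(|\psi\rangle\langle\phi|-|\phi\rangle\langle\psi|\big),\qquad\|O_{\mathbf c}\|_{\rm op}\le\tfrac12 .$$

The measurement $(I\pm O_{\mathbf c})/2$, with outcomes $\pm1$, has loss $f_{\mathbf c}=\sum_ic_iF_i$, where

$$F_i(\boldsymbol\theta)=\operatorname{Re}\langle\phi_i|\chi(\boldsymbol\theta)\rangle,\qquad\chi(\boldsymbol\theta)=\mathrm i\,\langle\psi(\boldsymbol\theta)|\psi\rangle\,\psi(\boldsymbol\theta).$$

Since $\|\chi\|\le1$, Bessel's inequality applies. Also $\partial_j\chi(\mathbf 0)=G_j\psi$. These two facts give

$$\sum_iF_i(\boldsymbol\theta)^2\le1\quad\text{for all }\boldsymbol\theta,\qquad\nabla F_i(\mathbf 0)=\sqrt{\lambda_i}\,\mathbf u_i. \tag{15}$$

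We now use Assouad's method [27]. Let $\nu=8\varepsilon^2/\kappa$ and $d_i^2=\nu/\sqrt{\lambda_i}$. Draw $c_i=\pm d_i$ independently and uniformly. This is allowed, because $\|\mathbf c\|^2\le2N^2\nu/\kappa\le1$ when $\varepsilon\le\kappa/(4N)$.

Suppose an estimator takes $S$ shots, at points $\boldsymbol\theta^t$. Let $n_i=\mathbb E\sum_tF_i(\boldsymbol\theta^t)^2$, where the expectation includes $\mathbf c$. By (15), $\sum_in_i\le S$. By (11), Pinsker's inequality and Jensen's inequality, flipping $c_i$ changes the law of the transcript by at most $\sqrt{8d_i^2n_i/3}$ in total variation, on average over $\mathbf c$.

When estimating an equiprobable value $\pm m$ from two laws at distance $\mathrm{TV}$, the mean squared error is at least $m^2(1-\mathrm{TV})$. Apply this along each $\mathbf u_i$, and then use Cauchy–Schwarz:

$$\mathbb E\|\hat{\mathbf g}-\nabla f_{\mathbf c}(\mathbf 0)\|^2\ge\sum_i\lambda_id_i^2\Big(1-\sqrt{8d_i^2n_i/3}\Big)\ge\nu\kappa'-\nu\sqrt{8\nu\kappa'S/3}.$$

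If $S\le3\kappa^2/(512\varepsilon^2)$, then $S\le3\kappa'/(32\nu)$. The right side is then at least $\nu\kappa'/2\ge2\varepsilon^2$, so the estimator fails. ∎

**Values of $\kappa$.** A Pauli generator $P/2$ has maximal variance $1/4$, which gives $\kappa=N/2$. For any layer,

$$\operatorname{tr}\sqrt{C_l}\le\sqrt{N_l\operatorname{tr}C_l}\le\sqrt{N_l}\,R_l .$$

For a full RBS layer, the uniform mixture of the joint eigenvectors used in Section C.3 has $C_l=(k/N_l)I$ and attains this bound. Hence $\kappa^2=D^2nk/2=NkD$.
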